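# A Sharp Threshold for Bayes-Optimal Training-Data-Free Restoration of Piecewise Constant Images under Gaussian Blur

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a single degraded image is worth as much as unlimited clean training data. The degradation is known and consists of untruncated Gaussian blur of any width, downsampling by a factor $s$, Gaussian noise, and independent loss of each sample with probability $p<1$. The image is an ergodic piecewise constant random field whose law is unknown. We assume that its edge set is nondegenerate and tail-trivial, that its region diameters have finite second moment, and that its gray values have bounded conditional densities. Let $\kappa$ be the mean number of regions per high-resolution pixel. If $\kappa<1/s^2$, one training-data-free estimator attains the Bayes risk of every such law as the image grows, at any noise level. If $\kappa>1/s^2$, no estimator does. We also locate the threshold for exact recovery in the small-noise limit at $\kappa=(1-p)/s^2$, that is, one region per observed sample. The results are asymptotic, and the estimators are not computationally efficient.

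## 1 Introduction

A training-data-free method must restore an image from one observation that has been blurred, downsampled, corrupted by noise and partly erased. A data-driven method may also learn the distribution of clean images from examples. We determine, for a broad class of gradient-sparse images, when this advantage disappears.

The question is prompted by MG-SpaIR, the method of Liao, Huang, Fang, Prater-Bennette, Shen and Xu [1]. It combines an implicit neural representation with an $\ell_0$ penalty on the finite differences of the high-resolution image. In the reported comparison it is competitive with the pretrained network SwinIR [2]. The analysis in [1] shows that the loss converges and that the stationarity residuals vanish along bounded iterates. It does not compare the output with the clean image, or with what training data could achieve.

Such a comparison faces two obstacles. First, downsampling has a large null space, so different image distributions can produce identically distributed observations. Second, sparsity is known to remove such ambiguities at the optimal rate for random or generic measurements. Gaussian blur is a fixed and highly coherent operator, and it has null vectors supported on a single row of pixels.

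We overcome both obstacles for the images described in Section 3.2, which we call *admissible*. These are stationary ergodic piecewise constant fields with nondegenerate tail-trivial edges, region diameters of finite second moment, and diffuse gray values. The blur is an untruncated Gaussian of any width, followed by any finite filter with nonzero sum.

- **Bayes optimality without training data.** Below one region per low-resolution pixel, a single estimator asymptotically attains the Bayes risk of every admissible law. Fewer than two nonzero differences per low-resolution pixel is sufficient.
- **A matching converse.** Above this density, every admissible edge law carries two admissible image laws that have the same observation law and different Bayes estimators.
- **The exact recovery threshold.** Below one region per observed sample, penalizing the number of regions recovers the image as the noise vanishes and the image grows. Above it, no method does.

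| Region density | Exact recovery as the noise vanishes | Bayes risk without training data |
|---|---|---|
| $\kappa<(1-p)/s^2$ | yes | yes |
| $(1-p)/s^2<\kappa<1/s^2$ | no | yes |
| $\kappa>1/s^2$ | no | not for all admissible laws |

Section 2 discusses earlier work. Section 3 defines the model and the estimators, Section 4 states the theorems, and Section 5 lists limitations. The proofs are in Appendices A–D.

## 2 Related Work

**Restoration without the source law.** Matching the Bayes risk without knowing the prior is the aim of empirical Bayes theory [3]. Universal denoisers achieve it for stationary sources observed through memoryless channels that are invertible at the level of distributions [4, 5]. Downsampling is not such a channel. Untrained networks [1, 6] and training on pairs synthesized from the observation [7] are practical responses to this difficulty. Our estimator borrows the matching of empirical statistics from [4, 5] and the idea of self-training from [7].

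**Learning from incomplete measurements.** Tachella, Chen and Davies [8] identify low-dimensional signal sets from several generic operators, or from one generic operator and a group invariance. Scanvic, Davies, Abry and Tachella [9] show that invariance under translations and rotations does not identify an image set from band-limited data, whereas scale invariance does. We use one prescribed operator and no scale invariance.

**Optimal compressed sensing.** Wu and Verdú [10] showed that the optimal sampling rate for memoryless discrete-continuous sources is their information dimension. Donoho, Javanmard and Montanari [11] attain it efficiently with spatially coupled random matrices. Jalali and Poor [12] recover mixing sources of unknown law from independent Gaussian measurements. Our exact recovery theorem reaches the corresponding limit with a two-dimensional Gaussian point spread function. To our knowledge, no such result was known.

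**Sampling of Gaussian-blurred signals.** On the line, total positivity and complex analysis give recovery of positive spikes without separation [13] and sharp sampling densities [14]. In the plane, McDonald, Bernstein and Fernandez-Granda [15] recover spikes by convex programming when they are well separated and the sampling grid is fine relative to the blur. We need neither condition, but our images are random and our decoder is combinatorial. The number of regions is the subspace dimension in the cosparse model of Nam, Davies, Elad and Gribonval [16].

**Techniques.** We use von Neumann dimension [17, 18], exponential conjugation in the manner of Combes and Thomas [19], and passage to leading terms as in Gröbner degeneration [20]. Deducing an optimal rate from a zero-one law has a precedent in the theory of Reed–Muller codes [21]. The logarithmic cutoff in Lemma C.1 is familiar from two-dimensional spin systems [22].

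## 3 Model and Estimators

### 3.1 The Degradation Model

Fix an integer $s\ge2$, and let $\Gamma=s\mathbb Z^2$ and $Q=\{0,\dots,s-1\}^2$. Let $g(u)=e^{-|u|^2/2\sigma^2}$ with $\sigma>0$. Let $h$ be a finitely supported real filter on $\mathbb Z^2$ with $\sum_u h(u)\neq0$. It carries the normalization and allows bicubic or box downsampling. Put $k=g*h$. For a bounded image $x$ on $\mathbb Z^2$, define
$$Gx=(g*x)|_\Gamma,\qquad Ax=G(h*x)=(k*x)|_\Gamma .$$
The clean image $X$ is a random element of $\mathcal X=[0,1]^{\mathbb Z^2}$. The observation consists of the mask $M$ and the values
$$Y_j=M_j\big((AX)_j+\varepsilon\xi_j\big),\qquad j\in\Gamma. \tag{1}$$
Here $\varepsilon\ge0$, the $\xi_j$ are standard normal, and the $M_j$ are Bernoulli with mean $1-p$, where $0\le p<1$. These variables are independent of each other and of $X$. The number of observed samples per pixel is
$$\delta=(1-p)/s^2 .$$

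Let $B_n=\{-ns,\dots,ns-1\}^2$, $N=|B_n|$ and $\Gamma_n=\Gamma\cap B_n$. Images on $B_n$ are extended by zero. A *training-data-free estimator* $\hat X\in\mathbb R^{B_n}$ is a measurable function of $(M_j,Y_j)_{j\in\Gamma_n}$. It may depend on $s,k,p,\varepsilon$, but not on the law of $X$. Its risk is
$$\mathcal R_n=N^{-1}\,\mathbb E\|\hat X-X\|_{\ell^2(B_n)}^2 .$$

Throughout, "stationary" and "ergodic" refer to shifts by $\Gamma$. For stationary $X$, the Bayes risk is
$$\operatorname{mmse}=s^{-2}\sum_{u\in Q}\mathbb E\big(X_u-\mathbb E[X_u\mid M,Y]\big)^2 .$$
Every method has $\mathcal R_n\ge\operatorname{mmse}$, even if it knows the law of $X$ or uses training data independent of $(X,M,\xi)$. A method that knows the law attains this bound as $n\to\infty$, by martingale convergence.

### 3.2 The Image Model

A *bond* is a pair of horizontally or vertically adjacent pixels. The *edge set* $K$ of an image is the set of bonds across which it changes value. Thus $K$ is the support of the anisotropic gradient penalized in [1]. The *regions* are the connected components of the grid after the bonds in $K$ are deleted, and $R_u$ is the region containing $u$. With $1/\infty=0$, the *region density* of a stationary image is
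$$\kappa=\mathbb E\,q(X),\qquad q(x)=s^{-2}\sum_{u\in Q}|R_u|^{-1}.$$

The function $q$ is lower semicontinuous on $\mathcal X$, since the bonds surrounding a finite region remain edges under small perturbations. Let $\#_n(x)$ be the number of regions of the restriction of $x$ to $B_n$. At most $Cn$ of them touch the boundary, so
$$0\le \#_n(x)-\sum_{u\in B_n}|R_u|^{-1}\le Cn. \tag{2}$$
The definitions of regions and of $\kappa$, and the bound (2), apply to any set of bonds.

**Definition of an Admissible Image.** A stationary ergodic image $X$ is *admissible* if the following hold.

- **(A1)** The edge set is tail-trivial: every event that is unaffected by changing finitely many bonds of $K$ has probability $0$ or $1$.
- **(A2)** Every pixel $u$ satisfies $\mathbb E(\operatorname{diam}R_u)^2<\infty$, and every bond lies outside $K$ with positive probability.
- **(A3)** Given $K$ and the gray values of all other regions, the gray value of each region has a density bounded by a constant $C_0$.

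For example, (A1) and (A2) hold for digitized Poisson–Voronoi tessellations, and for dead leaves models [23] whose leaves are discs of bounded radius at least one. Painting the regions with independent uniform values then gives an admissible image. Dependent gray values are allowed too, since an arbitrarily small independent uniform jitter on each region enforces (A3). No minimal region size is imposed.

Order $\mathbb Z^2$ lexicographically. The *leading pixel* $\operatorname{lp}(\cdot)$ of a finite set, or of a finitely supported nonzero image, is the largest point of the set or of the support. Both forward differences are nonzero at the leading pixel of a region. Hence, if $\rho$ is the mean number of nonzero differences per pixel of an admissible image,
$$\rho\ge2\kappa. \tag{3}$$

### 3.3 Two Estimators

The first estimator is variational:
$$\hat X\in\operatorname*{argmin}_{x\in[0,1]^{B_n}}\ \tfrac12\|Y-MAx\|_{\ell^2(\Gamma_n)}^2+\lambda_n\,\#_n(x). \tag{4}$$
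The objective is lower semicontinuous on a compact set. Here and below, minimizers are selected measurably.

The second estimator needs some notation. Let $\theta_j$ denote the shift by $j$, and put
$$\langle F\rangle_{n,x}=|\Gamma_n|^{-1}\sum_{j\in\Gamma_n}F(\theta_jx).$$
The set $\mathcal Z=A\mathcal X$ is compact in the product topology. Let $\varphi_1,\varphi_2,\dots$ be dense in $C(\mathcal Z,[0,1]^Q)$.

Let $f_1,f_2,\dots$ enumerate the sine networks with one hidden layer and rational parameters that read finitely many coordinates of $(M,Y)$, with outputs clipped to $[0,1]^Q$. For $w\in[0,1]^Q$, $z\in\mathcal Z$ and $x\in\mathcal X$, define the continuous functions
$$\ell_a(w,z)=s^{-2}\,\mathbb E\big|w-f_a\big(M,M(z+\varepsilon\xi)\big)\big|^2,\qquad \mathcal L_a(x)=\ell_a(x_Q,Ax).$$
Thus $\mathcal L_a(x)$ is the loss of $f_a$ on synthetic degradations of $x$. Let $\hat X^a$ be the estimator that equals $f_a(\theta_j(M,Y))$ on each cell $j+Q$, with data outside $\Gamma_n$ set to zero.

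Let $\mathcal T_m\subset C(\mathcal Z)$ consist of the components of $\varphi_b$ and the functions $z\mapsto\ell_a(\varphi_b(z),z)$, for $a,b\le m$. Lemma D.1 provides a statistic $\hat F_n$ that estimates $\langle F\circ A\rangle_{n,X}$. An image $x\in[0,1]^{B_n}$ is *$m$-consistent* if
$$|\hat F_n-\langle F\circ A\rangle_{n,x}|\le1/m\qquad\text{for all }F\in\mathcal T_m .$$
A sequence $m_n\to\infty$, depending only on the degradation, is fixed in Appendix D.2.

> **Algorithm 1** (sparse-guided self-training)
>
> 1. Let the pilot $\tilde X$ minimize $\#_n$ among the $m_n$-consistent images. Set $\tilde X=0$ if there are none.
> 2. Let $\hat a$ minimize $\langle\mathcal L_a\rangle_{n,\tilde X}$ over $a\le m_n$.
> 3. Output $\hat X^{\hat a}$.

The pilot need not be close to $X$ pixel by pixel. It serves as the training set.

## 4 Recovery Analysis

All statements hold for every $s,\sigma,h,p$ allowed in Section 3.1.

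**Theorem 4.1 (When training data are unnecessary).** *Fix $\varepsilon\ge0$.*

*(i) For every admissible image with $\kappa<1/s^2$, Algorithm 1 satisfies $\lim_{n\to\infty}\mathcal R_n=\operatorname{mmse}$.*

*(ii) Let $K$ be the edge set of an admissible image with $\kappa>1/s^2$. There are admissible images $X^+$ and $X^-$, with edge sets distributed as $K$ and with the same observation law, and there is $\gamma>0$, such that every training-data-free estimator satisfies*
$$\max_{\pm}\big(\mathcal R_n^{\pm}-\operatorname{mmse}^{\pm}\big)\ge\gamma\qquad\text{for all }n .$$

By (3), part (i) applies whenever $\rho<2/s^2$. For twofold downsampling, this allows any fraction below one quarter of all finite differences to be nonzero.

**Theorem 4.2 (Exact recovery).** *Let $X$ be admissible.*

*(i) Suppose that $\kappa<\delta$. Replace the noise term in (1) by any random vector $\xi^{(n)}$ with $\mathbb E\|\xi^{(n)}\|^2_{\ell^2(\Gamma_n)}\le\varepsilon_n^2N$. If $\lambda_n\to0$ and $(\varepsilon_n^2+1/n)/\lambda_n\to0$, then the estimator (4) satisfies $\mathcal R_n\to0$.*

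*(ii) Suppose that $\kappa>\delta$. In model (1), even with $\varepsilon=0$ and with the law of $X$ known, every sequence of estimators has $\liminf_n\mathcal R_n>0$.*

Both positive results follow from a uniqueness theorem in which the competitor is not required to be admissible.

**Theorem 4.3 (Uniqueness).** *Let $X$ be admissible with $\kappa<\delta$, and let $M$ be the independent mask. Let $X'$ be a random element of $\mathcal X$, jointly stationary with $(X,M)$, whose region density is at most $\kappa$. If $MAX'=MAX$ almost surely, then $X'=X$ almost surely.*

The central step is Proposition B.5, which shows that the blurred and sampled regions are linearly independent whenever $\kappa<\delta$. It rests on the fact that translating a Gaussian is the same as multiplying it by an exponential. Translating the samples therefore reweights each region exponentially without changing the rank. In the limit, each region collapses to its leading pixel. The same device shows that linear dependence among pixels is a tail event, and a zero-one law gives the sharp density.

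**Remark.** Proposition B.5 fails if (A1) is weakened to ergodicity. An ergodic partition with arbitrarily small $\kappa$ can contain entire rows of one-pixel regions, and such a row supports a null vector when $h$ is an impulse. The proposition also fails for finitely supported $k$. Counting equations then gives a finitely supported null vector, which fits inside a large patch of one-pixel regions.

## 5 Conclusion

For admissible images under a known Gaussian degradation, training data are asymptotically unnecessary below one region per low-resolution pixel and can be necessary above it. Noise and missing samples change the Bayes risk, but they do not move this threshold.

The results have several limitations. We prove no convergence rate, and the required image size may be very large. Our estimators count regions, so the theorems do not cover minimizers of the $\ell_0$ gradient penalty itself, or the iterates of MG-SpaIR. The gray values constructed in Theorem 4.1(ii) are stationary under $\Gamma$, but not necessarily under all of $\mathbb Z^2$. The critical cases $\kappa=1/s^2$ and $\kappa=\delta$ remain open.

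## Appendix A. Dimension per Pixel

We write $e_u$ for the unit impulse at $u$, $P_V$ for the orthogonal projection onto a subspace $V$, and $P_\Lambda$ for the projection onto $\ell^2(\Lambda)$. We regard $\ell^2(\Gamma)$ as a subspace of $\ell^2(\mathbb Z^2)$, and $M$ as a projection.

Let $\Gamma$ act on a probability space by measure-preserving maps. A uniformly bounded random operator $T$ on $\ell^2(\mathbb Z^2)$ is *covariant* if the action of $t\in\Gamma$ replaces $T(u,v)$ by $T(u+t,v+t)$. The covariant operators form a finite von Neumann algebra with the faithful normal trace
$$\tau(T)=s^{-2}\sum_{u\in Q}\mathbb E\,T(u,u).$$
For a random closed subspace $V$ with $P_V$ covariant, put $\dim V=\tau(P_V)$. Put $\operatorname{rk}T=\dim\overline{\operatorname{ran}T}$, and define the measure $\nu_T$ by $\int F\,d\nu_T=\tau(F(T^*T))$. We use three standard facts [17, 18].

- **(D1)** If $V\subset W$, then $\dim V\le\dim W$. Equality holds only if $V=W$ almost surely.
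- **(D2)** We have $\dim V=\dim(V\cap\ker T)+\dim\overline{TV}$ and $\operatorname{rk}T=\nu_T((0,\infty))$.
- **(D3)** Let $T_1,\dots,T_r$ be covariant. Let $T_{i,n}$ be uniformly bounded random matrices on $B_n$ with $\mathbb E\|T_{i,n}-P_{B_n}T_iP_{B_n}\|_{\rm HS}^2=o(N)$. Then $N^{-1}\mathbb E\operatorname{tr}(T_{1,n}\cdots T_{r,n})\to\tau(T_1\cdots T_r)$.

For (D3), dominated convergence gives $\mathbb E\|P_{B_n}T_i(1-P_{B_n})\|_{\rm HS}^2=o(N)$, so the cutoffs between the factors may be removed. By polynomial approximation, (D3) extends to products containing continuous functions of self-adjoint products.

For a stationary set $\Lambda$, the dimension of $\ell^2(\Lambda)$ is the density of $\Lambda$. In particular, $\operatorname{rk}M=\delta$. Let $V$ be the closed span of the indicators of the finite regions of a stationary edge set. Then $P_V(u,u)=|R_u|^{-1}$, so $\dim V=\kappa$.

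A finite-range function of a tail-trivial field is tail-trivial. So is a pair of independent tail-trivial fields. Indeed, every section of a joint tail event is a tail event, so its indicator is almost surely a function of either field alone.

Finally, fix an integer $r\ge1$ and put $t_m=ms(r+1,1)\in\Gamma$. Then
$$t_m\cdot w\le-ms\qquad\text{for every lexicographically negative }w\in\mathbb Z^2\cap[-r,r]^2. \tag{5}$$

**Lemma A.1.** *If $f\ne0$ is finitely supported, the $\Gamma$-translates of $Gf$ span a dense subspace of $\ell^2(\Gamma)$.*

*Proof.* Let $u=\operatorname{lp}(f)$, and choose $r$ so that $f$ is supported in $u+[-r,r]^2$. By (5), $(Gf)_{t_m}/g(t_m-u)\to f_u\neq0$. Thus $Gf\ne0$. Its Fourier series is real analytic and is therefore nonzero almost everywhere. ∎

## Appendix B. Blurred Regions Are in General Position

### B.1 Exponential Tilting and Leading Pixels

**Lemma B.1.** *Let $T$ be covariant with $|T(u,v)|\le Ce^{-c|u-v|^2}$. For $z\in\mathbb R^2$, put $T^z(u,v)=e^{z\cdot(u-v)}T(u,v)$. Then $\operatorname{rk}T^z=\operatorname{rk}T$.*

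*Proof.* Let $T_n$ and $T_n^{\pm z}$ be the restrictions to $B_n\times B_n$. The Cauchy–Binet formula gives
$$\det(1+\lambda T_n^*T_n)=\sum_{|I|=|J|}\lambda^{|I|}\big(\det (T_n)_{I,J}\big)^2 .$$
The tilts rescale the rows and columns by reciprocal factors, so
$$\big(\det(T_n)_{I,J}\big)^2=\det(T_n^z)_{I,J}\,\det(T_n^{-z})_{I,J}.$$
By the Cauchy–Schwarz inequality,
$$\det(1+\lambda T_n^*T_n)^2\le\det\big(1+\lambda^2(T_n^z)^*T_n^z\big)\,\det\big(1+(T_n^{-z})^*T_n^{-z}\big).$$
Take logarithms and expectations, divide by $N$, and apply (D3). This gives
$$2\int\log(1+\lambda t)\,d\nu_T(t)\le\int\log(1+\lambda^2t)\,d\nu_{T^z}(t)+\int\log(1+t)\,d\nu_{T^{-z}}(t).$$
Divide by $2\log\lambda$ and let $\lambda\to\infty$. Dominated convergence yields $\operatorname{rk}T\le\operatorname{rk}T^z$. The reverse inequality follows because $T=(T^z)^{-z}$. ∎

**Lemma B.2.** *Let $\Phi$ be covariant and jointly stationary with $M$, with arbitrary dependence between them. Suppose that each column $\phi_u=\Phi e_u$ is supported in $u+[-r,r]^2$ and has entries bounded by $r$. Suppose also that either $\phi_u=0$, or $\operatorname{lp}(\phi_u)=u$ and $\phi_u(u)=1$. Let $L=\{u:\phi_u\ne0\}$, and let $M'$ be a copy of $M$ independent of $L$. Then*
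$$\operatorname{rk}(MG\Phi)\ge\operatorname{rk}(M'GP_L).$$

*Proof.* For $t=t_m$ and $j\in\Gamma$, define
$$T_m(j,u)=M_{j+t}\sum_v g(j-v)\,e^{t\cdot(v-u)/\sigma^2}\phi_u(v).$$
Since $g(j+t-v)=g(t)\,g(j-v)\,e^{-t\cdot(j-v)/\sigma^2}$, we have
$$(MG\Phi)(j+t,u)=g(t)\,e^{-t\cdot(j-u)/\sigma^2}\,T_m(j,u).$$
Shifting the rows by $t$ preserves the rank. Lemma B.1 therefore gives $\operatorname{rk}T_m=\operatorname{rk}(MG\Phi)$ for every $m$.

Put $M^{(m)}_j=M_{j+t_m}$. By (5), $\|T_m-M^{(m)}GP_L\|\to0$ uniformly. Moreover, $(M^{(m)},L)$ converges in law to $(M',L)$. To see this, let $E$ be an event determined by $L$, and let $\psi$ be a function of finitely many mask entries. Approximating $\mathbb P(E\mid M)$ in $L^1$ by functions of finitely many entries shows that $\mathbb E[1_E\psi(M^{(m)})]\to\mathbb P(E)\,\mathbb E\psi(M)$.

By the decay of $g$, the diagonal entries of any power of $P_LG^*MGP_L$ are continuous functions of $(M,L)$ in the product topology. Hence the moments of $\nu_{T_m}$ converge to those of $\nu_{M'GP_L}$. These measures have a common compact support, so they converge weakly. The set $(0,\infty)$ is open, and so $\liminf_m\operatorname{rk}T_m\ge\operatorname{rk}(M'GP_L)$. ∎

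### B.2 A Zero-One Law for Linear Dependence

For a set $\Lambda\subset\mathbb Z^2$, write
$$S(\Lambda,M)=\overline{MG\,\ell^2(\Lambda)},\qquad\operatorname{cl}(\Lambda,M)=\{u:MGe_u\in S(\Lambda,M)\}.$$

**Lemma B.3.** *Let $\Lambda$ be a stationary random set, and let $M,M'$ be masks with the same law. Assume that all three are independent. Almost surely:*

*(a) $\operatorname{cl}(\Lambda,M)=\operatorname{cl}(\Lambda,M')$;*

*(b) every finitely supported $f$ with $MGf\in S(\Lambda,M)$ is supported in $\operatorname{cl}(\Lambda,M)$.*

*Proof.* Let $L_r$ be the set of $u$ for which some $f$ supported in $u+[-r,r]^2$ satisfies
$$\operatorname{lp}(f)=u,\qquad f_u=1,\qquad\|f\|_2\le r,\qquad MGf\in S(\Lambda,M).$$
For $u\in L_r$, let $\phi_u$ be the unique such $f$ of least norm. Put $\phi_u=0$ otherwise. This choice is measurable and covariant, and the range of $MG\Phi$ lies in $S(\Lambda,M)$. Lemma B.2 gives
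$$\dim S(L_r,M')\le\dim S(\Lambda,M)=\dim S(\Lambda,M').$$
Since $\Lambda\subset L_r$, (D1) shows that $S(L_r,M')=S(\Lambda,M')$. Therefore
$$\operatorname{cl}(\Lambda,M)\subset\bigcup_rL_r\subset\operatorname{cl}(\Lambda,M').$$
Exchanging $M$ and $M'$ shows that all three sets coincide, which proves (a).

In particular, the leading pixel of any nonzero $f$ as in (b) belongs to $\operatorname{cl}(\Lambda,M)$. We may subtract the leading term of $f$, and (b) follows by induction on the size of the support. ∎

**Lemma B.4.** *Let $L$ be a stationary tail-trivial set of density $d<\delta$, independent of $M$. Then $\operatorname{rk}(MGP_L)=d$.*

*Proof.* Keep each point of $L$ independently with probability $\alpha\in(0,1)$, and call the resulting set $\Lambda$. It is stationary and tail-trivial. For every finite $F$, the law of $\Lambda\setminus F$ is absolutely continuous with respect to the law of $\Lambda$. Hence the conclusions of Lemma B.3 hold almost surely for all the sets $\Lambda\setminus F$.

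Let $E_u$ be the event that $u\in\operatorname{cl}(\Lambda\setminus\{u\},M)$, and let $F\ni u$ be finite. The space $S(\Lambda\setminus\{u\},M)$ is the sum of $S(\Lambda\setminus F,M)$ and the span of finitely many vectors $MGe_v$ with $v\in F\setminus\{u\}$. On $E_u$, there is therefore an $f$ supported in $F$ with
$$f_u=1,\qquad MGf\in S(\Lambda\setminus F,M).$$
Lemma B.3(b) then gives $u\in\operatorname{cl}(\Lambda\setminus F,M)$. The converse implication is immediate.

Thus, for almost every fixed $M$, the event $E_u$ agrees almost surely with a tail event of $\Lambda$. Its indicator is consequently a function of $M$ alone. By Lemma B.3(a), it is also a function of $\Lambda$ alone. Hence $\mathbb P(E_u)\in\{0,1\}$.

Suppose that $\mathbb P(E_u)=1$. By stationarity, $S(\Lambda,M)$ contains $MGe_{u+j}$ for every $j\in\Gamma$. By Lemma A.1, it is the whole range of $M$, which has dimension $\delta$. This contradicts $\dim S(\Lambda,M)\le d$.

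So almost surely no $E_u$ occurs. If $f\in\ell^2(\Lambda)$ satisfied $MGf=0$ and $f_u\neq0$, then $E_u$ would occur. Hence $MG$ is injective on $\ell^2(\Lambda)$, and (D2) gives $d\ge\operatorname{rk}(MGP_L)\ge\alpha d$. Let $\alpha\to1$. ∎

### B.3 From Pixels to Regions

**Proposition B.5.** *Let $K$ be a stationary tail-trivial set of bonds, independent of $M$, with finite regions and with $\kappa<\delta$. Let $V$ be the closed span of the indicators of its regions. Almost surely:*

*(a) $MA$ is injective on $V$, so that $\dim\overline{MAV}=\kappa$;*

*(b) every finitely supported $f$ with $MAf\in\overline{MAV}$ belongs to $V$.*

*Proof.* (a) For each region $R$ of diameter at most $r$, normalize $h*1_R$ to have leading coefficient one. Its leading pixel is $\operatorname{lp}(R)+\operatorname{lp}(h)$, and distinct regions give distinct pixels. The set of these pixels is a finite-range function of $K$. It is therefore tail-trivial and independent of $M$, and its density $\kappa_r$ increases to $\kappa$.

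Apply Lemma B.2, with a larger value of its parameter, to these columns. Together with Lemma B.4, it gives $\dim\overline{MAV}\ge\kappa_r$. Let $r\to\infty$ and use (D2).

(b) Fix a finite set $F$. Select each $j\in\Gamma$ independently with probability $\alpha>0$. For each selected $j$, add to $K$ all bonds that meet $F+j$. The new bond set is stationary, tail-trivial and independent of $M$. Each added bond creates at most one region, so by (2) the new region density is at most $\kappa+4|F|\alpha$. Choose $\alpha$ so that this is less than $\delta$.

Let $V^+\supset V$ be the new region space, and put
$$W=\{f\in V^+:MAf\in\overline{MAV}\}.$$
By (a), $MA$ is injective on $W$. Since $W\supset V$, we also have $\overline{MAW}=\overline{MAV}$. Thus $\dim W=\kappa$, and (D1) gives $W=V$.

With probability $\alpha$, independently of $(K,M)$, the point $j=0$ is selected, and then $\ell^2(F)\subset V^+$. Hence (b) holds almost surely for all $f$ supported in $F$. There are only countably many finite sets $F$. ∎

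## Appendix C. Proof of the Uniqueness Theorem

Throughout this appendix, $X$ is admissible and $V$ is its region space. We write $T=MA$ and $T_n=P_{B_n}TP_{B_n}$. The decay of $k$ gives
$$\|P_{B_n}T(1-P_{B_n})x\|_2^2\le Cn\qquad\text{whenever }\|x\|_\infty\le1. \tag{6}$$

### C.1 Bounded Null Vectors

**Lemma C.1.** *If $\kappa<\delta$, then almost surely the only bounded image $D$ that is constant on the regions of $X$ and satisfies $TD=0$ is $D=0$.*

*Proof.* **Step 1: A cutoff that is constant on regions.** Put
$$\chi_n(u)=\min\Big\{1,\Big(2-\frac{\log(1+|u|)}{\log n}\Big)_+\Big\},\qquad\tilde\chi_n(u)=\chi_n(\operatorname{lp}(R_u)).$$
Both functions are finitely supported and eventually equal one on any finite set. Direct summation for unit vectors $w$, followed by the triangle inequality, gives
$$\|\chi_n(\cdot+w)-\chi_n\|_2\le C|w|/\sqrt{\log n}\qquad(w\in\mathbb Z^2).$$
By stationarity and (A2),
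$$\mathbb E\|\tilde\chi_n-\chi_n\|_2^2\le\sum_w\sum_{u\in Q}\mathbb P\big(\operatorname{lp}(R_u)=u+w\big)\frac{C^2|w|^2}{\log n}\longrightarrow0 .$$
Pass to a subsequence along which $\|\tilde\chi_n-\chi_n\|_2\to0$ almost surely. If $D$ is bounded and $TD=0$, then
$$\big(T(\chi_nD)\big)_j=M_j\sum_wk(w)\big(\chi_n(j-w)-\chi_n(j)\big)D_{j-w}.$$
This tends to zero in $\ell^2$. Hence $T(\tilde\chi_nD)\to0$ in $\ell^2$, simultaneously for all such $D$.

**Step 2: Finitely many exceptional regions.** Suppose that $D$ is bounded, $TD=0$, and $D$ is constant on all but finitely many regions. Let $f$ be the restriction of $D$ to the exceptional regions. For large $n$,
$$\tilde\chi_nD=f+\tilde\chi_n(D-f),$$
and the last term lies in $V$. Step 1 gives $Tf\in\overline{TV}$, and Proposition B.5(b) gives $f\in V$. So $D$ is constant on every region.

**Step 3: The zero-one law.** For a bond $b$, let $E_b$ be the event that some bounded $D$ with $TD=0$ changes value across $b$, and changes value across only finitely many bonds outside $K$. By compactness, $E_b$ is a countable union of closed sets of pairs $(K,M)$. For fixed $M$, it is a tail event of $K$.

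By Step 2, $E_b$ implies $b\in K$ almost surely. By (A2), $\mathbb P(E_b\mid M)<1$. Then (A1) gives $\mathbb P(E_b)=0$.

Any $D$ as in the statement is therefore constant on $\mathbb Z^2$. It is zero because $\sum_uk(u)\ne0$ and $M\ne0$. ∎

### C.2 Diffuse Gray Values

By (A3) and successive conditioning, the gray values of any $m$ regions have joint density at most $C_0^m$, given $K$ and the remaining values. Necessarily $C_0\ge1$.

Consider $m\le N$ regions that meet $B_n$, and let $\zeta$ be the vector of coefficients of $X$ with respect to the orthonormal vectors $1_{R\cap B_n}/\sqrt{|R\cap B_n|}$. Then $\|\zeta\|^2\le N$, and $\zeta$ has conditional density at most $C_0^N$.

**Lemma C.2.** *For such a vector $\zeta$, let $\mathcal H\subset\mathbb R^m$ be a fixed subspace of dimension $d$, and let $\psi:\mathcal H^\perp\to\mathcal H$ be measurable. With $C_1=C_0e^{2\pi}$, every $\eta>0$ satisfies*
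$$\mathbb P\big(\|P_{\mathcal H}\zeta-\psi(P_{\mathcal H^\perp}\zeta)\|^2\le\eta N\big)\le C_1^N\eta^{d/2}.$$

*Proof.* Since $\int e^{-\pi|y|^2}dy=1$, a ball of radius $\sqrt N$ has volume at most $e^{\pi N}$ in every dimension. By Fubini's theorem, the event confines $\zeta$ to a set of volume at most $e^{\pi N}\cdot e^{\pi N}\eta^{d/2}$. ∎

**Lemma C.3.** *Let $X'\in\mathcal X$ be jointly stationary with $(X,M)$, and suppose that $TX'=TX$. Let $V'$ be the closed span of the indicators of the finite regions of $X'$. Then $\overline{TV}\subset\overline{TV'}$ almost surely.*

*Proof.* Suppose otherwise, and let $\Pi$ project onto $(\overline{TV'})^\perp$. Then
$$\vartheta=\tau(P_VT^*\Pi TP_V)>0 .$$

Let $P_n$ project onto the span of the vectors $1_{R\cap B_n}$, where $R$ ranges over the regions of $X$. Let $P_n'$ project onto the span of the indicators of the regions of $X'|_{B_n}$. These matrices differ from the restrictions of $P_V$ and $P_{V'}$ by matrices of rank $O(n)$, which come from regions touching the boundary. Hence (D3) applies to them.

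For $\eta>0$, put
$$Z_n=\eta\,(\eta+T_nP_n'T_n^*)^{-1},\qquad H_n=P_nT_n^*Z_nT_nP_n .$$
Since $\eta(\eta+TP_{V'}T^*)^{-1}\succeq\Pi$, (D3) gives $\liminf_nN^{-1}\mathbb E\operatorname{tr}H_n\ge\vartheta$. Also $0\preceq H_n\preceq\|A\|^2$. There is consequently a constant $c>0$, independent of $\eta$, such that for all large $n$,
$$\mathbb P\big(H_n\text{ has at least }cN\text{ eigenvalues}\ge c\big)\ge c. \tag{7}$$

Let $x$ and $x'$ be the restrictions of $X$ and $X'$ to $B_n$. Then $P_nx=x$ and $P_n'x'=x'$. We have $\|Z_n\|\le1$ and $\|Z_n^{1/2}T_nP_n'\|^2\le\eta$, while (6) gives $\|T_n(x-x')\|^2\le Cn$. Hence, for large $n$,
$$\langle x,H_nx\rangle=\|Z_n^{1/2}T_nx\|^2\le2\eta N+2Cn\le3\eta N. \tag{8}$$

Condition on $(K,M)$. The matrix $H_n$ is then determined by the edges of $X'$ inside $B_n$, so it belongs to a fixed list of at most $4^N$ matrices. Take a matrix on this list with at least $cN$ eigenvalues $\ge c$. The corresponding spectral subspace $\mathcal H$ lies in the range of $P_n$. For this matrix, (8) forces $\|P_{\mathcal H}x\|^2\le3\eta N/c$.

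When $3\eta<c$, Lemma C.2 bounds the conditional probability of this event by $C_1^N(3\eta/c)^{cN/2}$. A union bound and (7) give
$$c\le\big(4C_1(3\eta/c)^{c/2}\big)^N\qquad\text{for all large }n.$$
This is false for small $\eta$. ∎

### C.3 Proof of Theorem 4.3

Lemma C.3 gives $\overline{TV}\subset\overline{TV'}$. Combining this with Proposition B.5(a), we obtain
$$\kappa=\dim\overline{TV}\le\dim\overline{TV'}\le\dim V'\le\kappa .$$
By (D1), $\overline{TV'}=\overline{TV}$.

Every finite region $R'$ of $X'$ therefore satisfies $T1_{R'}\in\overline{TV}$, and Proposition B.5(b) gives $1_{R'}\in V$. Thus $V'\subset V$. The dimensions agree, so $V'=V$.

Each region of $X$ is now a union of finite regions of $X'$, and each of those is a union of regions of $X$. The two images therefore have the same regions. Lemma C.1, applied to $D=X-X'$, gives $X'=X$. ∎

**Corollary C.4.** *Let $X$ be admissible with law $\mu$ and $\kappa<1/s^2$. Then $X$ is almost surely a measurable function of $AX$. Moreover, $\mu$ is the only stationary law on $\mathcal X$ that has region density at most $\kappa$ and gives $AX$ the same distribution.*

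*Proof.* Let $\mu'$ be such a law. Couple $X\sim\mu$ and $X'\sim\mu'$ so that $AX=AX'$ and the two images are conditionally independent given this common value. The coupling is stationary. Theorem 4.3 with $p=0$ gives $X'=X$, so $\mu'=\mu$. Taking $\mu'=\mu$ shows that the conditional law of $X$ given $AX$ is a point mass. ∎

## Appendix D. Proofs of Theorems 4.1 and 4.2

### D.1 Proof of Theorem 4.2

(i) Compare the minimizer in (4) with $X|_{B_n}$. By (2) and (6),
$$\tfrac12\mathbb E\|Y-MA\hat X\|^2_{\ell^2(\Gamma_n)}+\lambda_n\mathbb E\,\#_n(\hat X)\le\varepsilon_n^2N+Cn+\lambda_n(\kappa N+Cn).$$
The assumptions on $\lambda_n$ imply
$$\mathbb E\|MA(X-\hat X)\|^2_{\ell^2(\Gamma_n)}=o(N),\qquad\limsup_nN^{-1}\mathbb E\,\#_n(\hat X)\le\kappa .$$

Shift $(X,\hat X,M)$ by a uniformly random element of $\Gamma_n$. The resulting laws live on a compact space. Every limit point is the law of a stationary triple $(X,X',M)$ in which $(X,M)$ has its original law and $MAX'=MAX$. By (2) and the lower semicontinuity of $q$, the region density of $X'$ is at most $\kappa$.

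Theorem 4.3 gives $X'=X$. The risk $\mathcal R_n$ is the expectation of the continuous function $s^{-2}|x_Q-x'_Q|^2$ under the shifted law, so it tends to zero.

(ii) Let $r_n$ be the number of regions contained in $B_n$, and let $J_n=\sum_{j\in\Gamma_n}M_j$. By (2),
$$\mathbb E(r_n-J_n)=(\kappa-\delta+o(1))N .$$
Since $r_n\le N$, there is $c>0$ such that $r_n-J_n\ge cN$ with probability at least $c$, for all large $n$.

Condition on $K$, $M$, the noise, and the values of all regions not contained in $B_n$. The data depend on the remaining coefficients $\zeta\in\mathbb R^{r_n}$ through a linear map of rank at most $J_n$. On the event above, its kernel $\mathcal H$ has dimension at least $cN$. Any estimator is a function of $P_{\mathcal H^\perp}\zeta$. For a sufficiently small fixed $\eta>0$, Lemma C.2 shows that its squared error exceeds $\eta N$ with conditional probability at least $1/2$. Thus $\mathcal R_n\ge c\eta/2$. ∎

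### D.2 Proof of Theorem 4.1(i)

Write $\mathbb E_x$ for expectation when the clean image is a fixed $x\in\mathcal X$.

**Lemma D.1.** *For every $F\in C(\mathcal Z)$, there are statistics $\hat F_n$ of $(M_j,Y_j)_{j\in\Gamma_n}$ such that*
$$\sup_{x\in\mathcal X}\mathbb E_x\big|\hat F_n-\langle F\circ A\rangle_{n,x}\big|\to0 .$$

*Proof.* First let $F(z)=\cos(\omega\cdot z+\beta)$, where $\omega$ has finite support $J\subset\Gamma$. The bounded statistic
$$e^{\varepsilon^2|\omega|^2/2}\,(1-p)^{-|J|}\Big(\prod_{j\in J}M_j\Big)\cos(\omega\cdot Y+\beta)$$
has expectation $F(Ax)$. Average its shifts that fit inside $\Gamma_n$. Shifts with disjoint supports are independent given $x$, so the variance is $O(1/N)$. The omitted boundary shifts contribute a bias of order $1/n$.

These functions span a dense subalgebra of $C(\mathcal Z)$, by the Stone–Weierstrass theorem. A diagonal argument gives the general case. ∎

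**Step 1: Choice of $m_n$.** Write $x^n=P_{B_n}x$. For every $F\in C(\mathcal X)$, uniform continuity gives $\langle F\rangle_{n,x}-\langle F\rangle_{n,x^n}\to0$ uniformly in $x$. Each network $f_a$ reads finitely many samples, so the variance bound used in Lemma D.1 also applies to its loss.

We can therefore choose $m_n\to\infty$ so slowly that the following event $\mathcal G_n$ has probability tending to one, uniformly in the clean image $x$. The image $x^n$ is $m_n$-consistent, and
$$\max_{a\le m_n}\big|N^{-1}\|\hat X^a-x^n\|^2-\langle\mathcal L_a\rangle_{n,x^n}\big|\le1/m_n. \tag{9}$$
This choice does not involve the law of $X$.

**Step 2: The pilot has the correct statistics.** Let $\mu$ be the law of $X$. Every subsequence has a further subsequence along which, almost surely, $\mathcal G_n$ holds for all large $n$. By the ergodic theorem and (2), the empirical measures $\langle\cdot\rangle_{n,X^n}$ converge almost surely to $\mu$, and $\#_n(X)/N\to\kappa$. Fix such a subsequence and such an outcome.

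For large $n$, the pilot satisfies $\#_n(\tilde X)\le\#_n(X)$ and
$$\max_{F\in\mathcal T_{m_n}}\big|\langle F\circ A\rangle_{n,\tilde X}-\langle F\circ A\rangle_{n,X^n}\big|\le2/m_n. \tag{10}$$
Every limit point of $\langle\cdot\rangle_{n,\tilde X}$ is stationary. By (10), it has the same image under $A$ as $\mu$. By (2) and lower semicontinuity, its region density is at most $\kappa$. Corollary C.4 shows that $\langle\cdot\rangle_{n,\tilde X}\to\mu$.

**Step 3: Training on the pilot is uniformly accurate.** Let $\eta>0$. By Corollary C.4, $X_Q$ is a function of $AX$, so there is $b$ with $\mathbb E|X_Q-\varphi_b(AX)|<\eta$. For large $n$, the empirical average of $|x_Q-\varphi_b(Ax)|$ is then below $\eta$ for both $X^n$ and $\tilde X$.

Every $\ell_a$ is $2$-Lipschitz in its first argument. For $a,b\le m_n$, the function $z\mapsto\ell_a(\varphi_b(z),z)$ belongs to $\mathcal T_{m_n}$. Hence (10) gives
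$$\max_{a\le m_n}\big|\langle\mathcal L_a\rangle_{n,\tilde X}-\langle\mathcal L_a\rangle_{n,X^n}\big|\le4\eta+2/m_n .$$
As $\eta$ is arbitrary, this maximum tends to zero. By (9) and the definition of $\hat a$,
$$\limsup_nN^{-1}\|\hat X^{\hat a}-X^n\|^2\le\inf_a\mathbb E\,\mathcal L_a(X).$$

**Step 4: The infimum is the Bayes risk.** By martingale convergence, $\mathbb E[X_Q\mid M,Y]$ is an $L^2$ limit of functions of finitely many observations. Sine networks with rational parameters are dense in $L^2$ of any probability measure on a Euclidean space, by uniqueness of Fourier transforms. Clipping does not increase the error. So the infimum equals $\operatorname{mmse}$.

The loss is bounded by one, so Fatou's lemma gives $\limsup_n\mathcal R_n\le\operatorname{mmse}$ along the chosen subsequence. The original subsequence was arbitrary, and $\mathcal R_n\ge\operatorname{mmse}$ always. ∎

### D.3 Proof of Theorem 4.1(ii)

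**Step 1: An invisible stationary image.** Given $K$, assign values in $[-1,1]$ to the $r_n$ regions contained in $B_n$, and the value zero to all other regions. Impose the $|\Gamma_n|$ equations $(AD)_j=0$ for $j\in\Gamma_n$. The solutions form a nonempty polytope. At a vertex $D^n$, at least $r_n-|\Gamma_n|$ of the values equal $\pm1$. Hence
$$\mathbb E\|D^n\|^2\ge(\kappa-s^{-2}-o(1))N .$$

Shift $(K,D^n)$ by a uniformly random element of $\Gamma_n$ and take a subsequential limit. We obtain a stationary pair $(K,D)$ in which $|D|\le1$, $D$ is constant on regions, $AD=0$, and $D$ is not almost surely zero. Pass to an ergodic component on which $D\ne0$. Since $K$ is ergodic, its law is unchanged.

**Step 2: A visible statistic.** For a region $R$, let $y^R=A1_R$. For $u\in\mathbb Z^2$ and $i\in\Gamma$, put
$$\beta_R(u,i)=\sum_{j\in\Gamma}D_{u+j}\,y^R_j\,y^R_{j+i}.$$
Suppose that these numbers all vanish for some $R$. For each $u$, the sequence $(D_{u+j}y^R_j)_j$ is then orthogonal to all translates of $y^R$. By Lemma A.1, it is zero. Since $y^R\neq0$ and $u$ is arbitrary, this forces $D=0$.

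We can therefore fix $(u,i)$ and, after replacing $D$ by $-D$ if necessary, assume that $\beta_R=\beta_R(u,i)$ is positive for some region with positive probability.

Let the $U_R$ be independent and uniform on $[-1,1]$, given $(K,D)$. Put $W=\sum_Ra_RU_R1_R$, with one of the two choices
$$a_R=\tfrac18,\qquad\text{or}\qquad a_R=\tfrac18\big(1+1_{\{\beta_R>0\}}\big).$$
Group the regions by the cell containing their leading pixel, and shift that cell to $Q$. By stationarity,
$$\mathbb E\big[D_u(AW)_0(AW)_i\big]=\frac13\,\mathbb E\Big[D_u\sum_Ra_R^2\,y^R_0y^R_i\Big]=\frac13\,\mathbb E\sum_{R:\,\operatorname{lp}(R)\in Q}a_R^2\beta_R. \tag{11}$$
The rearrangement is justified by $\sum_R|y_0^Ry_i^R|\le\|k\|_1^2$. The two choices of $a_R$ give different values in (11). Fix a choice for which the value is nonzero.

**Step 3: The two images.** Define
$$X^\pm=\tfrac12\pm\tfrac14D+W .$$
Both images take values in $[0,1]$ and have edge set $K$ almost surely. They are ergodic, being factors of the product of $(K,D)$ with an independent identically distributed field. They satisfy (A3) with $C_0=4$, so they are admissible. Since $AD=0$, they produce the same observation $(M,Y)$.

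Let $\bar k=\frac12\sum_vk(v)$, and put
$$\psi=M_0M_i\big((Y_0-\bar k)(Y_i-\bar k)-\varepsilon^21_{\{i=0\}}\big).$$
Then $\mathbb E[D_u\psi]$ equals $\mathbb P(M_0M_i=1)$ times the quantity in (11), so it is nonzero. Hence the stationary field $\bar D=\mathbb E[D\mid M,Y]$ is not almost surely zero.

For any training-data-free estimator, orthogonality gives
$$\mathcal R_n^\pm-\operatorname{mmse}^\pm=N^{-1}\,\mathbb E\big\|\hat X-\mathbb E[X^\pm\mid M,Y]\big\|^2_{\ell^2(B_n)} .$$
The two conditional expectations differ by $\bar D/2$. The sum of the two excess risks is therefore at least $(8s^2)^{-1}\sum_{v\in Q}\mathbb E\bar D_v^2$. This number is positive and independent of $n$, and half of it serves as $\gamma$. ∎
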